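\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sF}{\mathsf F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\fat}{fat}

\title{The Metric Entropy of American Option Pricing Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
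\maketitle

\begin{abstract}
We ask how many bits a learned operator must store in order to price, within $\eps$, the American options with all Lipschitz payoffs on $d$ underlyings, when the underlying process is arbitrary. We construct models that require $c\,\eps^{-(2d+1)}$ bits, which is more than the square of what European options require. For $d\ge32$ this exponent is exact: $\eps^{-(2d+1)-o(1)}$ bits suffice for every c\`adl\`ag process and every filtration. In the same range the fat-shattering dimension of the class is $\eps^{-(d+1)+o(1)}$. For $d\le31$ we determine both exponents to within $2$. We deduce a size lower bound for ReLU operator networks. We also show that any construction with model-independent branch features, such as that of Bayraktar, Feng, Zhang and Zhang, needs $\exp(c\,\eps^{-d/2})$ of them.
\end{abstract}

\section{Introduction}

A neural operator \cite{CC,Lu} is trained once and then evaluated on many input functions. In option pricing the input is a payoff and the output is its price, so one trained network serves a whole family of contracts. Its weights must hold everything about the probabilistic model that matters for these prices. The amount of this information limits how small the network can be.

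For general Lipschitz operators the known size bounds are exponential in a power of $1/\eps$ \cite{LZLS}, and exponential growth cannot be avoided \cite{LS,La,LiuShen}. Better rates are known when the operator comes from a given equation. Examples are structured backward SDEs \cite{FK}, variational inequalities \cite{SS}, envelope semigroups \cite{BSS} and semilinear PDEs, for which \cite{Sch} also gives lower bounds. Optimal stopping with one fixed payoff is treated in \cite{Go}. All of these rates use the regularity of the dynamics.

Bayraktar, Feng, Zhang and Zhang \cite{BFZZ} ask only for moment and tail bounds on the process. For the American option pricing operator, with payoffs on $\mathbb R^{d_1}$ and prices on $\mathbb R^{d_2}$, their network has size
\[
\exp\big(O(\eps^{-4d_1d_2-2d_1}\log(1/\eps))\big);
\]
see \cite[Section 6.1]{BFZZ}. This level of generality raises a question. If the process may depend on its past in any way, and the holder may have any additional information, is American pricing as complex as a general Lipschitz operator?

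We show that it is not, and we find its exact order of complexity for large baskets. Consider the functionals $g\mapsto\sup_\tau\E g(X_\tau)$ on Lipschitz payoffs of $d$ variables, as $X$ and its filtration vary. Let $\Ent(\eps)$ be the metric entropy of this class, that is, the number of bits needed to describe one member within $\eps$. Let $\fat(\eps)$ be its fat-shattering dimension, which governs the number of payoff--price pairs needed to learn a member \cite{ABCH}. Theorems \ref{thm:lower} and \ref{thm:upper} give
\begin{equation}\label{eq:main}
\Ent(\eps)=\eps^{-(2d+1)+o(1)},\qquad \fat(\eps)=\eps^{-(d+1)+o(1)}\qquad(d\ge32).
\end{equation}
The lower bounds hold for every $d\ge1$, without the $o(1)$. European prices need only $O(\eps^{-d}\log(1/\eps))$ bits. We know of no earlier polynomial entropy bound for American prices over all models, and of no earlier separation from the European exponent.

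This shows how far the bound of \cite{BFZZ} can be improved. Their branch networks are linear combinations of features that do not depend on the model, and every such construction has size at least $\exp(c\,\eps^{-d/2})$. If the parameters may enter nonlinearly, polynomially many bits suffice, but the exponent cannot fall below $2d+1$.

The main difficulty is the upper bound. We build a dual martingale in stages, so that fine information about the path enters only through stopping problems with small rewards. For this we prove that the Doob martingales of many stopping problems can be approximated simultaneously from a short adapted message, whatever the filtration (Proposition \ref{prop:doob}). Several ingredients are borrowed. Martingale duality is due to Rogers \cite{Ro} and Haugh and Kogan \cite{HK}, and Goldberg and Chen \cite{GC} subtract martingales repeatedly. Lemma \ref{lem:contr} is an entropy form of the peeling argument of Golowich, Rakhlin and Shamir \cite{GRS}. Lemma \ref{lem:mw} is the multiplicative weights argument, as used by Hardt and Rothblum \cite{HR}. The storage of data in expected maxima in Section \ref{sec:lower} is in the spirit of the sketching lower bounds of \cite{LMTU}.

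The results have three limits. For $d\le31$ our upper exponents are $2d+3$ and $d+3$, and we do not know whether \eqref{eq:main} holds. The upper bounds count stored bits and do not provide a small network that decodes them. The hard models are artificial jump processes that depend on $\eps$, so no lower bound is claimed for Black--Scholes.

Section \ref{sec:assm} fixes the setting, and Section \ref{sec:arch} recalls the architecture and two cited results. Section \ref{sec:lower} constructs the hard models. Section \ref{sec:comp} develops the compression of stopping problems, and Section \ref{sec:upper} applies it to prove the upper bounds.

\section{Assumptions}\label{sec:assm}

Let $Q=[0,1]^d$, with the maximum norm. Logarithms are natural. The constants $c,C>0$ may depend on $d$.

\begin{assumption}[Models]
A model is a filtered probability space together with an adapted c\`adl\`ag process $(X_t)_{t\in[0,T]}$ with values in $Q$.
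\end{assumption}

\begin{definition}[Input space and price functional]
Let $\cG$ be the set of $1$-Lipschitz functions $g:Q\to[0,1]$. The price functional of a model is
\[
\sF_X(g)=\sup_{\tau}\E\,g(X_\tau),\qquad g\in\cG,
\]
where $\tau$ runs over the stopping times with values in $[0,T]$.
\end{definition}

Thus $\sF_X$ is the operator $\Gamma^A$ of \cite{BFZZ} evaluated at the initial time and state. It is $1$-Lipschitz for the supremum norm.

\begin{definition}[Complexity]
$\Ent(\eps)$ is the logarithm of the least size of a set of functionals on $\cG$ that approximates every $\sF_X$ uniformly within $\eps$.

Payoffs $g_1,\dots,g_m\in\cG$ are $\eps$-shattered if there are numbers $b_j$ such that, for every $\sigma\in\{\pm1\}^m$, some model satisfies $\sigma_j(\sF_X(g_j)-b_j)\ge\eps$ for all $j$. The largest such $m$ is $\fat(\eps)$.
\end{definition}

\begin{remark}[Tails and discounting]
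The cube and the zero interest rate are normalizations. Suppose that $X$ takes values in $\mathbb R^d$, with $\PP(\sup_t|X_t|\ge r)\le Ce^{-cr^a}$, and that payoffs are $1$-Lipschitz with $|g(0)|\le1$. Projecting $X$ onto a cube of side $O(\log^{1/a}(1/\eps))$ changes prices by at most $\eps$. After rescaling, the upper bounds change only by logarithmic factors.

Discounting at a nonnegative rate is equivalent to killing the process into an extra state with payoff zero. This adds one cell in Lemma \ref{lem:thin}. If the rate is bounded, the lower bounds also persist, since the hard models can be run in an arbitrarily short time.
\end{remark}

\section{Operator learning architecture}\label{sec:arch}

A branch--trunk network has the form $\sum_k\tilde a_k(\mathbf g)\tilde q_k(x)$, where $\mathbf g$ lists the values of $g$ at finitely many sensors. The error used in \cite{BFZZ} is the expected supremum along the path. It dominates the error at time zero. At time zero the trunk values are constants, bounded by one in \cite{BFZZ}, and they can be absorbed into the last layer. For lower bounds it is therefore enough to consider the following class.

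Let $\mathcal N(K,\cL,\kappa)$ be the set of functionals on $\cG$ computed from $\mathbf g$ by a ReLU network of depth at most $\cL$, with at most $K$ nonzero parameters, all bounded by $\kappa\ge1$. The sensors and the widths are arbitrary. Rounding $X_T$ to a grid shows that every European price $g\mapsto\E g(X_T)$ is within $\eps$ of $\mathcal N(C\eps^{-d},1,1)$.

\begin{lemma}\label{lem:cover}
For $\eps\le1/2$, the class $\mathcal N(K,\cL,\kappa)$ has a uniform $\eps$-cover whose size has logarithm at most $CK\cL\log(K\kappa/\eps)$.
\end{lemma}

\begin{proof}
After unused units are deleted, there are at most $K$ sensors and $K$ units in each layer. Hence there are at most $\cL(\cL(K+1)^2)^K$ patterns for the depth and the positions of the parameters. Fix a pattern. The units in layer $l$ are bounded by $(K\kappa)^l$. By induction on $l$, moving all parameters and sensors by at most $t$ moves these units by at most $t(2K\kappa)^l$. Round all parameters and sensors to a grid of mesh $t=\eps(2K\kappa)^{-\cL}$.
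\end{proof}

We use two published results.

\begin{lemma}[Klivans and Sherstov \cite{KS}]\label{lem:KS}
If a linear space of functions on $\{0,1\}^n$ approximates every disjunction $\max_{l\in S}x_l$, $S\subset\{1,\dots,n\}$, uniformly within $1/6$, then its dimension is $2^{\Omega(\sqrt n)}$.
\end{lemma}

\begin{lemma}[Rudelson and Vershynin {\cite[(1.4)]{RV}}]\label{lem:RV}
There are absolute constants $c,C$ with the following property. Let $F$ be a class of $[0,1]$-valued functions on $N$ points, let $0<t<1/2$, and let $0<\beta<1$. If $v$ is the fat-shattering dimension of $F$ at scale $c\beta t$, then every uniformly $t$-separated subset of $F$ has at most $\exp(Cv\log^{1+\beta}(2N/t))$ elements.
\end{lemma}

\section{Lower bounds for the American option pricing operator}\label{sec:lower}

\subsection{Entropy}

\begin{theorem}\label{thm:lower}
For every $d\ge1$ and all sufficiently small $\eps$,
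\[
\fat(\eps)\ge c\,\eps^{-(d+1)},\qquad \Ent(\eps)\ge c\,\eps^{-(2d+1)}.
\]
\end{theorem}

The process will make about $1/\eps$ tours of about $\eps^{-d}$ sites, and each visit stores one bit. A suitable payoff makes the holder wait for a prescribed tour and site. A random first step lets the model store about $\eps^{-d}$ such tables.

\begin{proof}
\noindent{\bf Step 1 (the models).} Fix an integer $J\ge1$ and put $h=2^{-J}/160$. With $n\ge ch^{-d}$, choose three groups of points in $Q$:
\begin{itemize}
\item seeds $z_1,\dots,z_n$, with first coordinate in $[7/8,1]$ and mutual distances at least $h$;
\item sites $x_l^0,x_l^1$ for $1\le l\le n$, with first coordinate in $[1/2,5/8]$, mutual distances at least $h$, and $\|x_l^0-x_l^1\|_\infty=h$;
\item exits $y_i^{\pm1}=(\tfrac18\pm a_i,0,\dots,0)$ for $0\le i<J$, where $a_i=\tfrac18(2/3)^i$.
\end{itemize}
Different groups are at distance at least $1/4$.

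Let $e_0,\dots,e_{2^J-1}$ be the reflected Gray code on $\{\pm1\}^J$, with coordinates indexed by $0\le i<J$. These vectors are distinct, $e_k$ differs from $e_{k-1}$ in a single coordinate $i(k)$, and $i(k)=i$ for exactly $2^{J-1-i}$ values of $k$. Put
\[
p_k=2^{-J-2}(3/2)^{i(k)},\qquad \pi_k=1-p_1-\dots-p_k .
\]
Then $p_ka_{i(k)}/5=h$. Also $\sum_kp_k\le\frac18\sum_{i\ge0}(3/4)^i=\frac12$, so $\pi_k\ge\frac12$.

Let $w=(w_{k,l,s})$ be an array of bits, with $0\le k<2^J$ and $1\le l,s\le n$. The process $X^w$ moves only at fixed dates and carries its natural filtration. It starts at $x_1^0$ and jumps to $z_s$, where $s$ is uniform. It then makes the tours $k=0,\dots,2^J-1$. In tour $k$ it visits
\[
x_1^{w_{k,1,s}},\ \dots,\ x_n^{w_{k,n,s}}.
\]
Independently of $s$, with unconditional probability $p_k$, it leaves just before tour $k\ge1$ for the exit $y_{i(k)}^{e_k(i(k))}$ and stays there.

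\medskip\noindent{\bf Step 2 (the payoffs).} Fix $k$, $l$ and $u\in\{0,1\}^n$. Put $P_k=\frac h2\langle e_k,e_k-e_0\rangle\in[0,hJ]$. Define $g=g_{k,l,u}$ by
\[
g(y_i^{\pm1})=\tfrac12\pm\tfrac15e_k(i)a_i,\qquad
g(z_s)=\tfrac12+P_k+\pi_khu_s,\qquad g(x_l^1)=\tfrac12+h,
\]
and $g=\frac12$ at all other sites. All these values are within $1/40$ of $\frac12$. For $i<i'$ we have $(a_i+a_{i'})/5\le a_i/3\le a_i-a_{i'}$. Hence $g$ is $1$-Lipschitz on the chosen points, and it extends to a member of $\cG$.

Once $s$ is known, the only further information is the exit, after which the payoff is constant. A stopping rule for the tours is therefore a date at which to stop if no exit has occurred. If this date belongs to tour $k'$, the exits contribute to $\E[g-\frac12]$ the amount
\[
h\sum_{r=1}^{k'}e_k(i(r))\,e_r(i(r))=\frac h2\langle e_k,e_{k'}-e_0\rangle .
\]
This equals $P_k$ if $k'=k$, and is at most $P_k-h$ otherwise. The site contributes $\pi_{k'}h$ if it is $x_l^1$, and zero otherwise. So the continuation value at $z_s$ is $\frac12+P_k+\pi_khw_{k,l,s}$. Stopping at time zero gives only $\frac12$. Comparing continuation with exercise at $z_s$, we obtain
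\begin{equation}\label{eq:price}
\sF_{X^w}(g_{k,l,u})=\frac12+P_k+\frac{\pi_kh}{n}\sum_{s=1}^n\max(u_s,w_{k,l,s}).
\end{equation}

\medskip\noindent{\bf Step 3 (counting).} Take $u=0$ and arrays that do not depend on $s$. Then \eqref{eq:price} gives $\fat(h/4)\ge2^Jn\ge ch^{-(d+1)}$.

By the Gilbert--Varshamov bound, there are $\exp(2^Jn^2/8)$ arrays of which any two differ in at least a quarter of their entries. Take two of them, $w$ and $w'$. For some $(k,l)$ they differ at $n/4$ or more values of $s$. After exchanging them if necessary, we have $w_{k,l,s}=0$ and $w'_{k,l,s}=1$ for at least $n/8$ values of $s$. With $u_s=w_{k,l,s}$, the two prices \eqref{eq:price} differ by at least $h/16$. Hence $\Ent(h/33)\ge2^Jn^2/8\ge ch^{-(2d+1)}$. Choose $J$ so that $33\eps\le h<66\eps$.
\end{proof}

\begin{remark}
The hard models have the Lipschitz prices assumed in \cite{BFZZ}, with $d_1=d$ and $d_2=2d$. The process is Markov once the seed is added to the state. The tours for two seeds stay within distance $h$ of each other, while the seeds are at least $h$ apart. At an exit the price equals the payoff, and exits are at distance at least $1/4$ from the sites. So at each time the price is $4$-Lipschitz on the reachable states.
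\end{remark}

\subsection{Network size}

\begin{theorem}\label{thm:size}
Let $d\ge1$ and let $\eps$ be sufficiently small.
\begin{enumerate}
\item[(a)] If every $\sF_X$ is uniformly within $\eps$ of a member of $\mathcal N(K,\cL,\kappa)$, then
\[
K\cL\log(K\kappa/\eps)\ge c\,\eps^{-(2d+1)}.
\]
\item[(b)] If every $\sF_X$ is uniformly within $\eps$ of a linear combination of fixed functionals $\tilde b_1,\dots,\tilde b_H$, then $H\ge\exp(c\,\eps^{-d/2})$.
\end{enumerate}
In both parts it suffices to assume the approximation for the models $X^w$.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma \ref{lem:cover} and the bound of Theorem \ref{thm:lower} at scale $2\eps$.

For (b), choose $J$ with $6\eps\le h<12\eps$. For $S\subset\{1,\dots,n\}$ put $w_{k,l,s}=\mathbf 1_{\{l\in S\}}$. For $v\in\{0,1\}^n$ let $g_v\in\cG$ equal $\frac12+hv_l$ at $x_l^1$, and $\frac12$ at all other chosen points. Tour $0$ is always completed, so
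\[
\sF_{X^w}(g_v)=\tfrac12+h\max_{l\in S}v_l.
\]
Apply Lemma \ref{lem:KS} to the span of the constant function and the functions $v\mapsto\tilde b_r(g_v)$.
\end{proof}

Part (b) puts no restriction on the features or the coefficients. It covers the construction of \cite{BFZZ}, whose features depend only on $\eps$ and on the constants in the assumptions.

\section{Compression of optimal stopping problems}\label{sec:comp}

From now on the probability space is finite and the dates are $0,1,\dots,T$. The filtration $(\cF_t)$ is arbitrary, and $\cF_0$ need not be trivial. We write $\E_t$ for conditional expectation given $\cF_t$. The Snell envelope $\cS R$ is the smallest supermartingale above $R$.

For a family $P=(P^1,\dots,P^m)$ of adapted processes, put
\[
\|P\|=\frac1m\sum_{j=1}^m\max_\tau\E|P^j_\tau|.
\]
Operations on families act on each member. Since $|\cS P-\cS P'|\le\cS|P-P'|$, we have
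\begin{equation}\label{eq:nonexp}
\|\cS P-\cS P'\|\le\|P-P'\|.
\end{equation}

The \emph{cost} of a subfiltration $(\cH_t)$ of $(\cF_t)$ is the Shannon entropy $H(\cH_T)$. The cost of a join is at most the sum of the costs. We often generate a subfiltration by a growing list, each entry of which includes the date at which it is written. If there are $a$ possible entries and the expected final length is $\ell$, the cost is at most
\begin{equation}\label{eq:list}
(\ell+1)\log(a+1),
\end{equation}
because the list followed by an end symbol is a prefix code.

\subsection{Value estimate}

The first lemma charges only for the information that determines the rewards. Any further information in $(\cF_t)$ is free.

\begin{lemma}\label{lem:contr}
Let $R^1,\dots,R^m$ be $[0,1]$-valued and adapted to a subfiltration $(\cH_t)$ of cost at most $B$. If the random vector $\sigma$ is uniform on $\{\pm1\}^m$, then
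\[
\E\sum_{j=1}^m\sigma_j(\cS R^j)_0\le\sqrt{2mB}.
\]
\end{lemma}

\begin{proof}
Fix $\lambda>0$. For a random vector $W$ and a $\sigma$-field $\mathcal B$, put
\[
\Phi(W,\mathcal B)=\max_s\big\{\lambda\,\E\langle s,W\rangle+H(s\mid\mathcal B)\big\}.
\]
Here $s\in\{\pm1\}^m$ is drawn from an arbitrary probability kernel on the sample space. We record three properties.

(i) If $\mathcal B\subset\mathcal B'$, then $\Phi(W,\mathcal B)\le\Phi(W,\mathcal B')+H(\mathcal B'\mid\mathcal B)$. This follows from the chain rule.

(ii) $\Phi(\E_tW,\cH_t)\le\Phi(W,\cH_t)$. Indeed, replace a kernel by its conditional expectation given $\cF_t$. The joint law of $s$ and $\cF_t$ is unchanged, and now $\E\langle s,W\rangle=\E\langle s,\E_tW\rangle$.

(iii) If $W\ge0$, and $a\ge0$ is a $\mathcal B$-measurable vector, then $\Phi(W\wedge a,\mathcal B)\le\Phi(W,\mathcal B)$. It suffices to remove the truncation in one coordinate $j$. Keep the other coordinates $s_{-j}$ of $s$. On each atom generated by $\mathcal B$ and $s_{-j}$, let $p$ be the conditional probability that $s_j=1$. Redefine $s_j$ to be $1$ on the fraction $\max(p,\frac12)$ of the atom where $W^j$ is largest, randomizing at ties, and $-1$ elsewhere. This decreases neither $H(s_j\mid\mathcal B,s_{-j})$ nor $\E[s_j(W^j\wedge a^j)]$. Moreover $\E[s_j(W^j-a^j)_+]\ge0$, because the upper half of the atom carries at least half of the integral of $(W^j-a^j)_+$. This proves (iii).

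The vectors $W_t=1-(\cS R)_t$ satisfy $W_t=(1-R_t)\wedge\E_tW_{t+1}$. Apply (iii), (ii) and (i) at each date. With $\mathcal B_0$ the trivial $\sigma$-field, we get
\[
\Phi(W_0,\mathcal B_0)\le B+\Phi(W_T,\cH_T).
\]
Since $W_T$ is $\cH_T$-measurable, the Gibbs variational principle gives
\[
\Phi(W_T,\cH_T)=\E\sum_j\log(2\cosh\lambda W_T^j)\le m\log2+\lambda^2m/2.
\]
The choice $s=-\sigma$ gives $\Phi(W_0,\mathcal B_0)\ge\lambda\,\E\langle\sigma,(\cS R)_0\rangle+m\log2$. Optimize over $\lambda$.
\end{proof}

\subsection{Stopping time approximation}

A holder who sees when a few other contracts are exercised can exercise a typical contract almost optimally.

\begin{lemma}\label{lem:garble}
Let $(R^i)_{i\in I}$ be a finite family of $[0,1]$-valued processes, adapted to a subfiltration $(\cH_t)$ of cost at most $B$. For every integer $k\ge1$ there is a larger subfiltration, of cost at most $B+k\log(T+1)$, with stopping times $\tau_i$ such that
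\[
\frac1{|I|}\sum_{i\in I}\E\big[(\cS R^i)_0-R^i_{\tau_i}\big]\le\sqrt{8B/k}.
\]
\end{lemma}

\begin{proof}
Fix an optimal $(\cF_t)$-stopping time $\tau_i^*$ for each $i$. For a list $S$ of $k$ indices, let $(\cH^S_t)$ be the smallest filtration that contains $(\cH_t)$ and makes $\tau_i^*$ a stopping time for all $i\in S$. It has the stated cost. Let $v_i(S)$ be the optimal expected reward for $R^i$ in this filtration. Then $v_i(S)=\E(\cS R^i)_0$ for $i\in S$.

Fix indices $i_l^{+1},i_l^{-1}$ for $1\le l\le k$. Let $\sigma$ be an independent uniform sign vector, and put $S_\sigma=(i_l^{\sigma_l})_{l\le k}$. On the product space, use the filtration that reveals $\sigma$ at time zero and then follows $(\cH_t^{S_\sigma})$. The rewards are still adapted to $(\cH_t)$. Apply Lemma \ref{lem:contr} to the indices $i_l^{+1}$ with signs $\sigma$, and to the indices $i_l^{-1}$ with signs $-\sigma$. The sum of the two bounds is
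\[
\E_\sigma\sum_{l=1}^k\big[v_{i_l^{\sigma_l}}(S_\sigma)-v_{i_l^{-\sigma_l}}(S_\sigma)\big]\le2\sqrt{2kB}.
\]
Now draw the $2k$ indices independently and uniformly from $I$. The index $i_l^{\sigma_l}$ belongs to $S_\sigma$, while $i_l^{-\sigma_l}$ is independent of $S_\sigma$. Therefore, for a uniformly random list $S$, the mean of
\[
\frac1{|I|}\sum_i\big[\E(\cS R^i)_0-v_i(S)\big]
\]
is at most $\sqrt{8B/k}$. Some list satisfies this bound.
\end{proof}

\subsection{Martingale approximation}

\begin{lemma}\label{lem:mw}
Let $(\cH_t)$ have cost at most $B$, where $B\ge1$. Let $(f^i)_{i\in I}$ be finitely many $\cH_T$-measurable variables with values in $[0,1]$, and let $0<\beta\le1$. There is a larger subfiltration, of cost at most $C\beta^{-2}B\log(2|I|(T+1))$, with adapted forecasts $\hat f^i_t$ such that
\[
|\hat f^i_t-\E_tf^i|\le\beta\qquad\text{for all }i\text{ and }t.
\]
\end{lemma}

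\begin{proof}
Let $\Theta$ be the atom of $\cH_T$ that occurs. We maintain a probability vector $p$ on these atoms, initially the law of $\Theta$. At date $t$, as long as some $i\in I$ and $s\in\{\pm1\}$ satisfy $s(\E_tf^i-p(f^i))>\beta$, take the first such pair. Write $(t,i,s)$ on a list and replace $p$ by $p\,e^{\beta sf^i}/p(e^{\beta sf^i})$. When no such pair remains, put $\hat f_t^i=p(f^i)$. This is a function of the list so far.

By Hoeffding's lemma, an update changes the nonnegative quantity $-\E_t\log p(\Theta)$ by
\[
-\beta s\,\E_tf^i+\log p(e^{\beta sf^i})\le-\beta^2+\beta^2/8 .
\]
Its expectation starts at $H(\cH_T)$ and is unchanged when $t$ increases. So the expected length of the list is at most $2B/\beta^2$. Apply \eqref{eq:list} and take the join with $(\cH_t)$.
\end{proof}

\begin{proposition}\label{prop:doob}
Let $T=2^L$, $B\ge1$ and $\alpha,\eta\in(0,1]$. Let $R^1,\dots,R^m$ be $[0,1]$-valued and adapted to a subfiltration of cost at most $B$. Then there is a family $U$ of $[0,1]$-valued supermartingales, with Doob decomposition $U=N-A$ and $A_0=0$, such that
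\[
U_0=(\cS R)_0,\qquad |U-\cS R|\le\alpha .
\]
Moreover, $\|N-\hat N\|\le9\eta$ for a family $\hat N$ adapted to a subfiltration of cost at most
\[
C\alpha^{-10}\eta^{-4}B\,\log^C\!\Big(\frac{2mT}{\alpha\eta}\Big),
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
In this proof $\lesssim$ hides a factor $C\log^C(2mT/(\alpha\eta))$. Put $V=\cS R$. We omit the index $j$, but each lemma is applied to all $j$ at once.

\medskip\noindent{\bf Step 1 (few exercise dates for each problem).} Put $\beta=\alpha/4$. Consider the levels $z\in\{\beta,2\beta,\dots\}\cap(0,1]$ and the dyadic intervals $I\subset[0,T)$ of length at least one. Let $D_{I,z}$ be the indicator that the last date with $R_t\ge z$ exists and lies in $I$. Then
\begin{equation}\label{eq:sumD}
\sum_{I,z}D_{I,z}\le(L+1)/\beta.
\end{equation}
Lemma \ref{lem:mw} gives forecasts of all the $D_{I,z}$ within $\beta$, at total cost $B_1\lesssim\alpha^{-2}B$.

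Call $I$ \emph{heavy at $t$} if, for some $z$, the forecast of $D_{I,z}$ exceeds $2\beta$ at some date $s\le t$. \emph{Mark} the date $t$ if $t\in\{0,T\}$, or if $t$ is an endpoint or the midpoint of an interval that is heavy at $t$. List the marks as $0=\theta_0<\theta_1<\cdots$, and put $\theta_i=T$ after the last one. These are stopping times of the new subfiltration. Let $i(t)$ be the number of marks strictly before $t$, and define
\[
U_t=\E_tV_{\theta_{i(t)}}.
\]
This is a supermartingale with $0\le U\le V$, and $U=V$ at the marks.

Let $t$ be unmarked. Then $[t,t+1)$ is not heavy at $t$. Let $I=[u,v)$ be the largest dyadic interval that contains $t$ and is not heavy at $t$. Either $I=[0,T)$ or its parent is heavy at $t$. In both cases $v$ will be marked, so $\theta_{i(t)}\le v$.

Put $z=\beta\lfloor R_t/\beta\rfloor$. If $z>0$, then $\E_tD_{I,z}\le3\beta$. So, with conditional probability at least $1-3\beta$, the reward is at least $z$ at some date from $v$ onward. Stopping at the first such date shows that
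\[
U_t\ge\E_tV_v\ge z-3\beta\ge R_t-\alpha .
\]
The same bound is trivial if $z=0$. Thus $U+\alpha$ is a supermartingale above $R$, and $V-\alpha\le U\le V$.

Let $Y$ be the number of intervals that ever become heavy, and put $K_0=(L+1)/\beta^2$. If $I$ first becomes heavy at date $s$, then $\E_sD_{I,z}>\beta$ for some $z$. Let $\theta$ be a stopping time. By Doob's maximal inequality and \eqref{eq:sumD}, the number of intervals that first become heavy at or after $\theta$ has conditional mean at most $K_0$ given $\cF_\theta$. Take for $\theta$ the first date at which more than $x$ intervals are heavy. This gives
\[
\E(Y-x)_+\le K_0\,\PP(Y>x),\qquad x\ge0 .
\]
The left side has derivative $-\PP(Y>x)$, so $\E(Y-x)_+\le K_0e^{-x/K_0}$. There are at most $1+3Y$ marks before $T$. Hence, for an integer $K\lesssim\alpha^{-2}$,
\begin{equation}\label{eq:tail}
\sum_{i\ge K}\PP(\theta_i<T)\le\eta .
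\end{equation}

\medskip\noindent{\bf Step 2 (a stopping rule from each mark).} Apply Lemma \ref{lem:garble} to the $mK$ rewards $R^j_t\mathbf 1_{\{t\ge\theta^j_i\}}$ with $i<K$, taking $k=\lceil8B_1K^2/\eta^2\rceil$. The total cost becomes $B_2\lesssim K^2\eta^{-2}B_1$. Since rewards are nonnegative, we may assume that the resulting stopping times satisfy $\tau_i\ge\theta_i$.

Put $f_i=R_{\tau_i}$ for $i<K$, and $f_i=R_T$ for $i\ge K$. The losses $\varrho_i=V_{\theta_i}-\E_{\theta_i}f_i$ satisfy $0\le\varrho_i\le\mathbf 1_{\{\theta_i<T\}}$. By the choice of $k$ and \eqref{eq:tail},
\begin{equation}\label{eq:loss}
\frac1m\sum_j\sum_{i\ge0}\E\varrho_i^j\le2\eta .
\end{equation}

\medskip\noindent{\bf Step 3 (the martingale part).} The process $U$ has a drift only on the steps that start at a mark. Therefore
\[
N_t=\E_tV_{\theta_{i(t)}}+\sum_{i<i(t)}\big(V_{\theta_i}-\E_{\theta_i}V_{\theta_{i+1}}\big).
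\]
Define
\[
\tilde N_t=\E_tf_{i(t)}+\sum_{i<i(t)}\E_{\theta_i}[f_i-f_{i+1}].
\]
Then $N_t-\tilde N_t=\E_t\varrho_{i(t)}+\sum_{i<i(t)}(\varrho_i-\E_{\theta_i}\varrho_{i+1})$, and \eqref{eq:loss} gives $\|N-\tilde N\|\le6\eta$.

The terms of the sum in $\tilde N_t$ with $i\ge K$ vanish. So $\tilde N_t$ involves at most $2K+1$ conditional expectations of $f_0,\dots,f_K$. Replace them by the forecasts of Lemma \ref{lem:mw} with accuracy $\eta/K$. The resulting process $\hat N$ is within $3\eta$ of $\tilde N$. The final cost is $\lesssim K^2\eta^{-2}B_2\lesssim\alpha^{-10}\eta^{-4}B$.
\end{proof}

\section{Upper bounds for the American option pricing operator}\label{sec:upper}

\subsection{Exercise dates and martingale floors}

One schedule with $O(\delta^{-(d+1)})$ dates on average serves all Lipschitz payoffs, whatever the horizon.

\begin{lemma}\label{lem:thin}
Let $X$ be adapted with values in $Q$, and let $0<\delta\le1$. Divide $Q$ into $n=\lceil1/\delta\rceil^d$ equal cubic cells, and let $\bar X_t$ be the center of the cell of $X_t$. There is an adapted set of dates $\cK$, with $T\in\cK$ and $\E|\cK|\le2n/\delta$, that has the following property. For every $g\in\cG$, the processes $Z_t=g(X_t)$ and $Z_t^\delta=g(\bar X_t)\mathbf 1_{\{t\in\cK\}}$ satisfy
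\[
Z^\delta\le Z+\delta/2,\qquad|\cS Z^\delta-\cS Z|\le\delta .
\]
All the processes $Z^\delta$ are adapted to one subfiltration of cost at most $C\delta^{-(d+1)}\log(2(T+1)/\delta)$.
\end{lemma}

\begin{proof}
Let $q_t$ be the conditional probability, given $\cF_t$, that $t$ is the last visit to the current cell. Then $\E\sum_tq_t\le n$ and $q_T=1$. Give each cell a counter, and add $q_t$ to it when the cell is visited at date $t$. If the counter reaches $\delta/2$, put $t$ in $\cK$ and reset the counter to zero. This gives $T\in\cK$ and $\E|\cK|\le2n/\delta$.

Fix $t$, and consider the visits to the cell of $X_t$ from date $t$ onward. Let $D$ be the set of those that precede the first one in $\cK$. Then $\{s\in D\}\in\cF_s$ and $\sum_{s\in D}q_s\le\delta/2$. None of these visits lies in $\cK$ exactly when the last one lies in $D$. The conditional probability of this event is $\E_t\sum_{s\in D}q_s\le\delta/2$.

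Waiting for a visit in $\cK$ therefore gives $(\cS Z^\delta)_t\ge g(\bar X_t)-\delta/2\ge Z_t-\delta$. Hence $\cS Z\le\cS Z^\delta+\delta$. The other inequalities follow from the Lipschitz property. For the cost, apply \eqref{eq:list} to the list of pairs $(t,\bar X_t)$ with $t\in\cK$.
\end{proof}

The next lemma shows that an approximate Doob martingale, once lowered slightly, can be offered as an alternative reward at almost no gain to the holder.

\begin{lemma}\label{lem:floor}
Let $Y$ and $U$ be supermartingales, and let $U=N-A$ be the Doob decomposition. Suppose that $|Y-U|\le\delta+\mathcal E$, where $\mathcal E\ge0$ and $\E\,\mathcal E_\tau\le e$ for all stopping times $\tau$. Then, for every integer $\ell\ge0$,
\[
\E\,\cS\big(Y\vee(N-(2\ell+1)\delta)\big)_0\le\E Y_0+2^{-\ell}\,\E A_T+3e .
\]
\end{lemma}

\begin{proof}
Fix a stopping time $\tau$. Put $a=\E[Y_0-Y_\tau]\ge0$ and $\varphi(x)=\E(A_\tau-x)_+$. For $x\ge2\delta$, let $\theta$ be the first $t<\tau$ with $A_{t+1}>x$, and let $\theta=\tau$ if there is none. Since $A$ is predictable, $\theta$ is a stopping time. Also $A_\theta\le x$ and $\{\theta<\tau\}=\{A_\tau>x\}$. Hence
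\begin{align*}
\varphi(x)\le\E[U_\theta-U_\tau]
&\le\E[Y_\theta-Y_\tau]+2e+2\delta\,\PP(A_\tau>x)\\
&\le a+2e+\varphi(x-2\delta)-\varphi(x).
\end{align*}
Thus $\varphi(x)-(a+2e)\le\frac12\big(\varphi(x-2\delta)-(a+2e)\big)$. Iterating gives $\varphi(2\ell\delta)\le a+2e+2^{-\ell}\E A_T$. Finally, $N_\tau-Y_\tau\le A_\tau+\delta+\mathcal E_\tau$, so
\[
\E\big[Y_\tau\vee(N_\tau-(2\ell+1)\delta)\big]\le\E Y_0-a+\varphi(2\ell\delta)+e .
\]
Combine the last two bounds and maximize over $\tau$.
\end{proof}

\subsection{Entropy}

\begin{theorem}\label{thm:upper}
If $d\ge32$, then, as $\eps\to0$,
\[
\fat(\eps)\le\eps^{-(d+1)-o(1)},\qquad\Ent(\eps)\le\eps^{-(2d+1)-o(1)}.
\]
For every $d\ge1$, we have $\fat(\eps)\le C\eps^{-(d+3)}\log(1/\eps)$ and $\Ent(\eps)\le\eps^{-(2d+3)-o(1)}$.
\end{theorem}

\begin{proof}
Let $g_1,\dots,g_m$ be $\gamma$-shattered, and let $\eps>0$ be small.

\medskip\noindent{\bf Step 1 (one finite model with a short horizon).} For each $\sigma\in\{\pm1\}^m$, take a model that realizes these signs. By right-continuity, there is a finite grid of dates on which every $g_j$ has an $\eps/2$-optimal stopping time in each of these models. Round the process to a finite set within distance $\eps/2$. Keep only the filtration generated on the grid by the rounded process and these stopping times. The models are now finite, and the prices of the $g_j$ have changed by at most $\eps$.

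Combine them into one model that draws $\sigma$ uniformly, reveals it at time zero, and then runs the corresponding process. Apply Lemma \ref{lem:thin} to this model with $\delta=\eps$. Restricting exercise to $\cK$ loses at most $2\eps$. Choose a power of two $T'$ with $\E|\cK|/\eps\le T'\le C\eps^{-(d+2)}$. By Markov's inequality, restricting exercise further to the first $T'+1$ dates of $\cK$ loses at most $\eps$ in expectation. Both restrictions can only lower the prices conditional on $\sigma$.

Use these random dates as the new time index, repeating the final date if necessary, and rename $T'$ as $T$. With $Z^j=g_j(X)$ and $V=\cS Z$, we have
\begin{equation}\label{eq:corr}
\frac1m\E\langle\sigma,V_0\rangle\ge\gamma-4\eps,\qquad T=2^L\le C\eps^{-(d+2)}.
\end{equation}

\medskip\noindent{\bf Step 2 (all dimensions).} Apply Lemma \ref{lem:thin} to the new model with $\delta=\eps$, and apply Lemma \ref{lem:contr} to $Z^\delta$. By \eqref{eq:corr},
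\[
\gamma-5\eps\le\big(C\eps^{-(d+1)}\log(1/\eps)/m\big)^{1/2}.
\]
The choice $\eps=\gamma/6$ gives $\fat(\gamma)\le C\gamma^{-(d+3)}\log(1/\gamma)$.

The extra factor $\gamma^{-2}$ arises because Lemma \ref{lem:contr} was applied to rewards of size one. We now remove it.

\medskip\noindent{\bf Step 3 (a sequence of martingales).} Let $d\ge32$, and suppose that $m=\lceil\eps^{-(d+1)}\rceil$. Put
\[
s_k=(2/3)^k,\qquad\delta_k=\eps^{1-s_k}.
\]
Now $\lesssim$ hides a factor $C\log^C(1/\eps)$, where $C$ depends only on $d$ and $k$. We claim that for every $k\ge0$ there are a family of martingales $M$, a family $\hat M$, and a number $\Lambda$ with $\delta_k\le\Lambda\lesssim\delta_k$, such that:
\begin{enumerate}
\item[(a)] $\|M-\hat M\|\lesssim\eps$, and $\hat M$ is adapted to a subfiltration of cost $\lesssim m\,\eps^{22s_k}$;
\item[(b)] $\|(Z-M-\Lambda)_+\|\lesssim\eps$;
\item[(c)] $\frac1m\sum_j\E\big[\cS(Z^j\vee M^j)_0-V_0^j\big]\lesssim\eps$;
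\item[(d)] $\frac1m\E\langle\sigma,M_0\rangle\lesssim\eps$.
\end{enumerate}
For $k=0$, take $M=\hat M=0$ and $\Lambda=1$.

Assume the claim for $k$, and put $\delta=\delta_{k+1}\le\Lambda$. With $Z^\delta$ from Lemma \ref{lem:thin}, define the residual reward
\[
R=(Z^\delta-\hat M)_+\wedge2\Lambda .
\]
Since $\frac23(d+1)\ge22$, we have $\delta^{-(d+1)}\le m\,\eps^{22s_k}$. So $R$ is adapted to a subfiltration of cost at most $B$, where $1\le B\lesssim m\,\eps^{22s_k}$.

Apply Proposition \ref{prop:doob} to $R/(2\Lambda)$, with $\alpha=\delta/(2\Lambda)$ and $\eta=\eps/(2\Lambda)$, and scale back. We obtain $U=N-A$ and $\hat N$ with
\[
0\le U\le2\Lambda,\qquad N_0=(\cS R)_0,\qquad|U-\cS R|\le\delta,\qquad\|N-\hat N\|\le9\eps .
\]
Put $\ell=\lceil\log_2(1/\eps)\rceil$, and define
\[
M'=M+N-(4\ell+2)\delta,\qquad\hat M'=\hat M+\hat N-(4\ell+2)\delta,\qquad\Lambda'=(4\ell+4)\delta .
\]
We verify the four properties for $k+1$.

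\emph{Property (a).} The error bound is immediate. We have $\alpha^{-1}\lesssim\eps^{-s_k/3}$ and $\eta^{-1}\lesssim\eps^{-s_k}$. So the new cost is
\[
\lesssim\eps^{-10s_k/3-4s_k}\cdot m\,\eps^{22s_k}=m\,\eps^{44s_k/3}=m\,\eps^{22s_{k+1}}.
\]

\emph{Property (d).} Lemma \ref{lem:contr}, applied to $R/(2\Lambda)$, gives
\[
\frac1m\E\langle\sigma,N_0\rangle\le2\Lambda\sqrt{2B/m}\lesssim\eps^{1-s_k+11s_k}\le\eps .
\]
The constant shift contributes nothing, since $\E\sigma=0$.

\emph{Property (b).} Put $Y=\cS(Z\vee M)$. For any adapted $P$ we have $\cS(P\vee M)=\cS((\cS P)\vee M)$. By Lemma \ref{lem:thin}, $Y$ is therefore within $\delta$ of
\[
\cS(Z^\delta\vee M)=M+\cS\big((Z^\delta-M)_+\big).
\]
Since $Z^\delta\le Z+\Lambda$, we also have
\[
|(Z^\delta-M)_+-R|\le|M-\hat M|+(Z-M-\Lambda)_+ .
\]
By \eqref{eq:nonexp} and the induction hypothesis, the family $\mathcal E=|\cS((Z^\delta-M)_+)-\cS R|$ satisfies
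\begin{equation}\label{eq:close}
|Y-(M+U)|\le2\delta+\mathcal E,\qquad\|\mathcal E\|\lesssim\eps .
\end{equation}
As $U\le N$, it follows that $Z\le Y\le M'+\Lambda'+\mathcal E$. This proves (b).

\emph{Property (c).} The supermartingale $M+U$ has Doob decomposition $(M+N)-A$, and $\E A_T^j\le2\Lambda$. By \eqref{eq:close}, Lemma \ref{lem:floor} applies to each $j$, with $2\delta$ in place of $\delta$. Since $Z\le Y$, it gives
\[
\frac1m\sum_j\E\big[\cS(Z^j\vee M'^j)_0-Y_0^j\big]\le2\Lambda\eps+3\|\mathcal E\|\lesssim\eps .
\]
Adding the bound (c) for $M$ completes the induction.

\medskip\noindent{\bf Step 4 (fat-shattering dimension).} Fix $k$. We have
\[
V_0-M_0\le\Lambda+\cS\big((Z-M-\Lambda)_+\big)_0,\qquad M_0-V_0\le\cS(Z\vee M)_0-V_0 .
\]
Both right sides are nonnegative. So (b) and (c) give $\frac1m\sum_j\E|V_0^j-M_0^j|\lesssim\delta_k$. Together with (d) and \eqref{eq:corr}, this yields $\gamma\lesssim\eps^{1-s_k}$.

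Thus $\lceil\eps^{-(d+1)}\rceil$ payoffs cannot be shattered at a scale larger than $C\eps^{1-s_k}\log^C(1/\eps)$. Hence
\[
\limsup_{\gamma\to0}\frac{\log\fat(\gamma)}{\log(1/\gamma)}\le\frac{d+1}{1-s_k}.
\]
Letting $k\to\infty$ proves the bound on $\fat$ for $d\ge32$.

\medskip\noindent{\bf Step 5 (metric entropy).} The class $\cG$ has a uniform $\eps$-net with at most $\exp(C\eps^{-d})$ elements \cite{KT}. Two price functionals that are within $\eps$ on this net are within $3\eps$ on $\cG$. Apply Lemma \ref{lem:RV} to their restrictions to the net. For each fixed $\beta\in(0,1)$ we get
\[
\Ent(3\eps)\le C\,\fat(c\beta\eps)\,\eps^{-d(1+\beta)} .
\]
Insert the bounds of Steps 2 and 4. Since $\beta$ is arbitrary, both entropy bounds follow.
\end{proof}

\begin{remark}
Suppose that, as in \cite{BFZZ}, the price at a given time is a Lipschitz function of a Markov state in $[0,1]^{d_2}$. Storing one price functional at each point of an $\eps$-grid then describes the whole map from payoffs to price functions. For $d\ge32$ this takes $\eps^{-(2d+1+d_2)-o(1)}$ bits.
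\end{remark}

\end{document}
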